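# Permanent balance without external input in spiking networks with depressing excitation and instantaneous inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-term depression has been proposed as a way to balance excitation and inhibition without strong external currents. We prove that the mechanism works, for all times, in a deterministic network of leaky integrate-and-fire neurons on a frozen, dense random graph with synapses of order $1/\sqrt N$. The depressing excitatory-to-excitatory pulses have a finite width. All other pulses are instantaneous, and simultaneous spikes are processed one at a time, inhibitory ones first. At any fixed coupling strength, for large $N$ and with high probability over the graph, every trajectory with bounded initial data keeps a root-mean-square potential of order one forever. A nonzero firing rate can survive the thermodynamic limit if and only if a single ratio of coupling constants is smaller than one. In that case, of order $\sqrt N$ spikes ignite an activity of order-one rate which never ends, even at zero external current. For $N\to\infty$, the self-consistent rate of Politi and Torcini bounds the time-averaged excitatory rate from above, and it is attained in the limit of weak coupling and slow pulses.

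**A cortical neuron receives large excitatory and inhibitory currents which almost cancel. Can a circuit maintain this cancellation, and its own activity, with no help from outside? Simulations cannot exclude that a rare fluctuation eventually silences the circuit. We show that, in a large random network with depressing recurrent excitation and an instantaneous inhibitory loop, no such fluctuation exists: under one inequality on the couplings, balanced activity lasts forever once it has started.**

The classical theory of balance considers neurons with $K$ inputs, each of strength $1/\sqrt K$ [1,2]. It yields finite firing rates when the external current grows as $\sqrt K$, a requirement questioned on experimental grounds [3,4]. Politi and Torcini [5] proposed to dispense with it by letting short-term depression (STD) [6] act on the synapses between excitatory neurons. Synaptic nonlinearities had earlier been studied in strongly driven balanced networks [7]. The evidence in Ref. [5] consists of a self-consistent calculation that neglects fluctuations and of simulations with a weak suprathreshold current. Angulo-Garcia and Torcini [8] then analysed a firing-rate version through linear stability and dynamical mean-field theory. They noted that rate units, unlike the spiking network of Ref. [5], could do without any current.

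The closest rigorous results concern other settings. MacLaurin and Vilanova [9] derived a balanced limit over finite times for all-to-all networks with stochastic transmission, started on the balanced manifold (see also Ref. [10] for strongly coupled networks). Cormier, Löcherbach and Schmutz [11] obtained a local stability criterion for the mean-field limit of stochastic neurons with STD and coupling $1/N$. Activity without input has been simulated in networks with conductance-based or strong synapses, where its lifetime is limited by fluctuations [12–14].

In this paper we treat the finite deterministic network directly, without a mean-field closure or any assumption on the spike statistics. The results hold simultaneously for all times and all bounded initial conditions.

Our network differs from the leaky integrate-and-fire network of Ref. [5] in one respect: the three non-plastic projections are instantaneous. The stabilizing role of recurrent excitation that is slower than inhibition was identified by Wang [15] and by Lim and Goldman [16]. Processing spikes one at a time is customary in networks whose weights are designed to enforce balance [17]. Here the weights are random.

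***The model.*** There are $N$ excitatory and $N$ inhibitory neurons, with population labels $q,q'\in\{e,i\}$. In units of the membrane time constant, the vectors of potentials obey

$$
\begin{aligned}
dv^e&=(a-v^e+W^e_eE)\,dt-W^e_i\,dn^i-d\rho^e,\\
dv^i&=(a-v^i)\,dt+W^i_e\,dn^e-W^i_i\,dn^i-d\rho^i .
\end{aligned}\tag{1}
$$

Here $a\in\mathbb R$ is the external current, $n_j$ counts the spikes of neuron $j$, and $\rho_j$ accumulates its resets. The entries of the matrices $W^q_{q'}$ are independent and frozen. Each equals $Gg^q_{q'}/\sqrt{p^{q'}N}$ with probability $p^{q'}\in(0,1)$ and vanishes otherwise, with $G,g^q_{q'}>0$. The largest possible weight is denoted by $w=O(N^{-1/2})$.

A spike of the excitatory neuron $k$ carries the efficacy $x_k$ found just before it, so that the release is $dm_k=x_k\,dn^e_k$. The synaptic variables follow

$$
dx_k=\frac{1-x_k}{\tau_d}\,dt-u\,dm_k,\qquad
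dP_k=\alpha\,(dm_k-P_k\,dt),\qquad
\dot E_k=\alpha(P_k-E_k),\tag{2}
$$

with $u\in(0,1)$ and $\tau_d,\alpha>0$. Each spike thus adds to $E_k$ the pulse $p_\alpha(t)=\alpha^2t\,\mathrm e^{-\alpha t}$, multiplied by its efficacy.

As long as some potential is at least 1, the clock is stopped and one such neuron fires. An inhibitory neuron is chosen if possible, and the choice is otherwise arbitrary. The neuron is reset to 0, its instantaneous pulses are delivered, and the test is repeated. It follows that $v^e_j\le1$ and $v^i_j\le1+w\le2$, and that every jump of $\rho_j$ lies in $[1,2]$.

The states between simultaneous spikes count as distinct *instants*. An interval $I$ is delimited by two instants, $|I|$ is its duration, and $n(I)$, $m(I)$, etc. are increments over $I$. For a vector $Y$ of any length we write

$$\langle Y\rangle=\frac1N\sum_kY_k,\qquad \|Y\|^2=\frac1N\sum_kY_k^2 ,$$

and we abbreviate $\bar n^q=\langle n^q\rangle$ and $\bar m=\langle m\rangle$.

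A *trajectory* is any solution whose initial data satisfy $v_j\in[-B,1)$, $x_k\in[0,1]$ and $E_k,P_k\in[0,B]$, where $B\ge1$ is arbitrary but fixed. The initial data may depend on the graph. The letters $c$ and $C$ denote positive constants that depend on the parameters and on $B$, but not on $N$, the time or the trajectory.

Integrating the first of Eqs. (2) gives

$$
m_k(I)\le\frac{1+|I|/\tau_d}{u},\qquad\text{hence}\qquad E_k,P_k\le C.\tag{3}
$$

Excitatory neurons therefore fire finitely often in finite time, and so do the inhibitory neurons they drive. Trajectories exist for all times.

*All theorems below hold for $N$ large enough and for every graph in a set of probability at least $1-\mathrm e^{-\sqrt N}$.* These *typical* graphs are defined in the Supplementary Material, which also contains the longer proofs.

***Balance at all times.*** Following Ref. [5], set

$$
\beta^q_{q'}=Gg^q_{q'}\sqrt{p^{q'}},\qquad
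\theta_\circ=\frac{g^e_i\,g^i_e}{g^e_e\,g^i_i}.\tag{4}
$$

We collect the presynaptic outputs in the nondecreasing vector $y=(\int_0^tE\,ds,\;n^e,\;n^i)$. The net synaptic charges received during $I$ form the vector

$$
Q(I)=\mathcal W\,y(I),\qquad
\mathcal W=\begin{pmatrix}W^e_e&0&-W^e_i\\0&W^i_e&-W^i_i\end{pmatrix}.
$$

Let $X$ be $\mathcal W$ minus its expectation, and let $f(I)=\int_I\langle E\rangle\,dt$. Each potential of population $q$ splits as $v_j=M^q+z_j$. The common parts start from $M^q(0)=0$ and obey

$$
\begin{aligned}
dM^e&=(a-M^e)\,dt+\sqrt N\,(\beta^e_e\,df-\beta^e_i\,d\bar n^i),\\
dM^i&=(a-M^i)\,dt+\sqrt N\,(\beta^i_e\,d\bar n^e-\beta^i_i\,d\bar n^i).
\end{aligned}\tag{5}
$$

With $\kappa=g^e_i/g^i_i$, inhibition drops out of the combination $D=M^e-\kappa M^i$:

$$
dD=[(1-\kappa)a-D]\,dt+\sqrt N\,\beta^e_e\,(df-\theta_\circ\,d\bar n^e).\tag{6}
$$

The private parts satisfy, for $s\le t$,

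$$
z_j(t)=\mathrm e^{s-t}z_j(s)-\int_s^t\mathrm e^{r-t}d\rho_j(r)+\xi_j(s,t),\qquad
\xi(s,t)=X\!\int_s^t\mathrm e^{r-t}dy(r).\tag{7}
$$

These equations are exact. The first theorem states that their terms of order $\sqrt N$ always cancel.

**Theorem 1.** *For every trajectory, every instant $t$ and every interval $I$,*

$$
\|v(t)\|\le C,\qquad \|Q(I)\|\le C(1+|I|).\tag{8}
$$

*The function $\nu=\langle E\rangle/\theta_\circ$ satisfies $\nu,|\dot\nu|\le C$ and gives the population rates, in the sense that*

$$
\Big|\bar n^e(I)-\int_I\nu\,dt\Big|+\Big|\bar n^i(I)-\frac{\beta^i_e}{\beta^i_i}\int_I\nu\,dt\Big|\le\frac{C(1+|I|)}{\sqrt N}.\tag{9}
$$

In particular, population volleys cannot occur: a window of duration $h$ contains at most $C(\sqrt N+Nh)$ spikes.

The difficulty is to bound $M^q$ from below. A few neurons whose connections happen to match the current spike pattern could keep firing while the others are far below threshold. Of order $\sqrt N$ spikes are enough to move $M^q$ by one unit. Over infinite times and all initial conditions, such coincidences cannot be dismissed as improbable.

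We use instead a property that typical graphs have for all spike patterns at once: a fraction $b$ of spiking neurons can cause only a fraction $Cb^{3/2}$ of such exceptional spikes. An iteration over voltage levels, modelled on De Giorgi's [18], then shows that too few spikes are available to make $M^q$ very negative.

***Self-sustained activity.*** Theorem 1 is compatible with silence. Whether the network stays active is decided by $H=\langle E+P\rangle$, which measures the excitation released but not yet delivered. By Eq. (2),

$$
dH=\alpha\,(d\bar m-df).\tag{10}
$$

**Theorem 2.** *Let $\theta_\circ<1$. There is a constant $C_0$ with the following properties.*

*(a) For any fixed current $a$, including $a=0$, if $H(t_0)\ge C_0/\sqrt N$ at some time $t_0$, then*

$$\nu(t)\ge c\qquad\text{for all }t\ge t_0+C\ln N .$$

*(b) If $a>1$ and $g^e_i<g^i_i$, every trajectory meets the hypothesis of (a) at some $t_0\le C$.*

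We call a trajectory *ignited* if it meets the hypothesis of (a). After the transient, its excitatory and inhibitory charges per unit time are each of order $\sqrt N$, while their difference is of order one by Eq. (8). The couplings and the current used in Ref. [5] satisfy all the inequalities in the theorem.

One spike from a rested synapse adds $\alpha/N$ to $H$, so of order $\sqrt N$ spikes suffice for ignition. This order is optimal. Suppose that $a<1$ and that all potentials start at their resting value $a$. Before the first spike, a neuron receives a charge of at most $wNH(0)/\alpha$. No neuron ever fires, therefore, if $H(0)<c/\sqrt N$.

The reason for permanence is that, at low activity, almost no spike comes from a neuron that has fired recently. Efficacies then exceed $\theta_\circ$, and Eqs. (9) and (10) make $H$ grow. The finite pulse width prevents the activity from collapsing before this feedback can act.

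***Mean firing rates.*** Define

$$
\Phi(x)=\ln\frac{1-(1-u)x}{1-x}.
$$

A neuron firing with period $\tau_d\Phi(x)$ settles at efficacy $x$. For $\theta_\circ<1$, the self-consistent approximation of Ref. [5] therefore predicts the rate $1/T_\circ$, with $T_\circ=\tau_d\Phi(\theta_\circ)$. Let $V_\theta(I)=N^{-1}\sum(x-\theta)^2$, where the sum runs over the efficacies of all excitatory spikes in $I$.

**Theorem 3.** *(a) If $\theta_\circ\ge1$, the mean rate $\limsup_{t\to\infty}\bar n^e([0,t])/t$ tends to zero as $N\to\infty$, uniformly over trajectories. If $\theta_\circ>1$, it is at most $C/\sqrt N$.*

*(b) If $\theta_\circ<1$, every trajectory satisfies*

$$
T_\circ\,\bar n^e(I)+\frac{u\tau_d}{2}\,V_{\theta_\circ}(I)\le\Big(1+\frac C{\sqrt N}\Big)|I|+C.\tag{11}
$$

*(c) Let $\theta_\circ<1$ and $\varepsilon>0$. If $\alpha$ and $G$ are small enough, and $N$ is then large enough, every ignited trajectory satisfies $\limsup_{t\to\infty}|\nu(t)-1/T_\circ|\le\varepsilon$.*

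*Proof of (a) and (b).* Since $H$ is bounded, Eqs. (9) and (10) fix the mean efficacy:

$$
|\bar m(I)-\theta_\circ\bar n^e(I)|\le C+C|I|/\sqrt N.\tag{12}
$$

As $\bar m\le\bar n^e$, this settles the case $\theta_\circ>1$.

The nonnegative quantity $-\ln(1-x_k)$ grows at speed $1/\tau_d$ between spikes. It drops by $\Phi(x)$ at a spike of efficacy $x$, after which it is at most $\ln(1/u)$. Hence the sum of $\Phi(x)$ over the spikes of one neuron in $I$, the first excepted, is at most $|I|/\tau_d+\ln(1/u)$. Direct differentiation gives $\Phi',\Phi''\ge u$. Expanding about any $\theta\in(0,1)$ and averaging over neurons, we obtain

$$
\Phi(\theta)\,\bar n^e(I)+\Phi'(\theta)\,[\bar m(I)-\theta\bar n^e(I)]+\frac u2V_\theta(I)\le\frac{|I|}{\tau_d}+C_\theta ,\tag{13}
$$

where $C_\theta$ also accounts for the first spikes. Taking $\theta=\theta_\circ$ and using Eq. (12) proves (b). If $\theta_\circ=1$, Eqs. (12) and (13) bound the limiting rate by $1/[\tau_d\Phi(\theta)]$ for every $\theta<1$, and this bound vanishes as $\theta\to1$. ∎

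Thus the self-consistent rate is a ceiling, and any dispersion of the efficacies, in time or across neurons, lowers the true rate. The argument needs only the depression law and Eq. (12), so it applies to other pulse shapes whenever the network is balanced. It accounts for the sign of the discrepancy in Ref. [5], where $1/T_\circ=6.487$ Hz and the extrapolated rates are $5.78$ and $5.72$ Hz.

***Fluctuations.*** The cancellation removes the large mean input, but leaves a spread across neurons with the scaling of a diffusion.

**Theorem 4.** *Let $\theta_\circ<1$, and consider an ignited trajectory after the transient of Theorem 2. Let $|I|=h$, with $C/\sqrt N\le h\le c$. In each population, the empirical distribution function of the charges $Q_j(I)$ is uniformly within $Ch^{1/4}$ of that of a Gaussian whose variance lies between $ch$ and $Ch$.*

Gaussian input over short windows is usually assumed in theories of spiking networks. Here it holds across the population on every ignited trajectory, although the dynamics contains no noise.

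***Robustness of the mechanism.*** The proofs of Theorems 1 and 2 use only three properties of the depression rule:

- efficacies lie in $[0,1]$;
- the release obeys $m_k(I)\le C(1+|I|)$;
- after a silence of some fixed duration, the efficacy is at least some fixed $\theta_1>\theta_\circ$.

The two theorems therefore hold for any presynaptic rule with these properties.

Some assumption on the speed of inhibition is unavoidable in a statement about all trajectories. Suppose all pulses have a fixed finite width and $a>1$. Start with no synaptic currents, and with the inhibitory neurons at one common potential above all the excitatory ones. They fire together before any inhibition is felt, and the potentials then fall to order $-\sqrt N$. Theorem 1 is thus false for that model.

***Conclusions.*** With an instantaneous inhibitory loop, the mechanism of Ref. [5] is a global property of large random networks. Balance holds along every trajectory and at any coupling strength. The inequality $\theta_\circ<1$ is necessary and sufficient for activity of order one to persist, and no external current is needed.

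We have not proved that $\nu(t)$ becomes constant outside the limit of Theorem 3(c), nor a lower bound on the coefficient of variation of the interspike intervals. Our constants are not explicit, so we do not estimate how large $N$ must be. Sparse graphs, other neuron models, and typical initial conditions with inhibitory pulses of finite width are not covered.

## Supplementary Material

### Typical Graphs

**Lemma 1.** *With probability at least $1-\mathrm e^{-\sqrt N}$, the following two properties hold. Graphs having them are called typical.*

*(G1) For every $k\ge1$, each submatrix of $X$ with at most $k$ rows and $k$ columns has operator norm at most $CG(k/N)^{1/4}$.*

*(G2) Let $Y=(0,n^e,n^i)$ have nonnegative integer entries of sum $k$, with $1\le k\le N$. In each population, the empirical distribution function of the $(XY)_j$ is uniformly within $C(k/N)^{1/4}$ of their distribution function over random graphs at fixed $Y$.*

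*Proof.* For (G1) it suffices to take $k\le3N$. The norm of a given submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets of the unit spheres, each with at most $9^k$ points [19]. By Hoeffding's inequality, the norm exceeds $2\lambda$ with probability at most $81^k\mathrm e^{-2\lambda^2/w^2}$. There are at most $(3\mathrm eN/k)^{2k}\le\mathrm e^{C\sqrt{kN}}$ submatrices. If $\lambda$ is a large multiple of $G(k/N)^{1/4}$, the failure probability for this $k$ is below $\mathrm e^{-2\sqrt{kN}}$.

For (G2), the $(XY)_j$ of one population are independent and identically distributed at fixed $Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], their empirical distribution function deviates by more than $\lambda$ with probability at most $2\mathrm e^{-2N\lambda^2}$. There are at most $(3\mathrm eN/k)^k$ vectors of sum $k$. Taking $\lambda$ to be a large multiple of $(k/N)^{1/4}$ gives the same failure bound. Summing over $k$ completes the proof. ∎

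From now on the graph is fixed and typical. Define the total activity and the largest private input in $I$ by

$$
b(I)=\langle y(I)\rangle=f(I)+\bar n^e(I)+\bar n^i(I),\qquad
\xi^*_j(I)=\sup_{J\subset I}|(Xy(J))_j| ,
$$

where $J$ runs over subintervals. The integral defining $\xi(s,t)$ is an average of increments $y([r,t])$ with $r\in[s,t]$. Hence $|\xi_j(s,t)|\le\xi^*_j(I)$ whenever $[s,t]\subset I$.

**Lemma 2.** *If $S$ is a set of at most $\delta N$ neurons, then*

$$
\|\xi^*(I)1_S\|\le CG\,\delta^{1/4}\Big(\|y(I)\|+\frac{b(I)}{\sqrt\delta}\Big).\tag{14}
$$

*In particular, $\|\xi^*(I)\|\le CG\|y(I)\|$.*

*Proof.* We may assume $k=\lfloor\delta N\rfloor\ge1$. Up to a factor 2, it suffices to bound the vector with components $(Xy(J_j))_j$, $j\in S$, where the $J_j$ are arbitrary initial segments of $I$. Put $Y=y(I)$ and write

$$
y_l(J_j)=Y_l\int_0^1 1\{y_l(J_j)>\lambda Y_l\}\,d\lambda .
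$$

Fix $\lambda$. The $J_j$ are nested and $y$ is nondecreasing. The rows $j\in S$ and the columns $l$ can therefore be arranged in one list so that the indicator equals 1 exactly when $l$ precedes $j$. It remains to bound $\|X^\triangle Y\|$, where $X^\triangle$ keeps only these entries of $X$.

As in Ref. [21], sort the entries of $Y$ in decreasing order and cut them into blocks $Y^{(1)},Y^{(2)},\dots$ of size $k$. Each entry is at most the average of the preceding block, so

$$\sum_r\|Y^{(r)}\|\le\|Y\|+\langle Y\rangle\sqrt{N/k}.$$

For one block, the list of relevant rows and columns has at most $2k$ items. Halve it repeatedly, as in the classical treatment of triangular truncation [22]. Each retained pair $(j,l)$ is separated at exactly one generation $d\ge1$. The entries of generation $d$ form full submatrices of $X$ with disjoint rows and disjoint columns, each of size at most $4k\,2^{-d}$. By (G1), their direct sum has norm at most $CG(2^{-d}k/N)^{1/4}$. Summing over $d$ and over the blocks gives Eq. (14). The last assertion is the case $\delta=2$. ∎

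To include the whole past, let $\zeta_j(I)=\sup\{|\xi_j(s,t)|:\ t\in I,\ 0\le s\le t\}$. Let $I^{(0)}=I$, and let $I^{(1)},I^{(2)},\dots$ be the consecutive unit intervals preceding $I$, the last one cut at time 0. Then

$$
\zeta_j(I)\le\sum_{l\ge0}\mathrm e^{1-l}\,\xi^*_j(I^{(l)}).\tag{15}
$$

### Bounded Activity and Bounded Potentials

Write $z^*_j(I)=\sup_I|z_j|$.

**Lemma 3.** *If $|I|\le1$, then $\|y(I)\|\le C$ and $\|z^*(I)\|\le C$. Moreover, $M^e,M^i\le C$ at all instants.*

*Proof.* Fix a time horizon. Let $R=1+\sup\|y(I)\|$ and $\Lambda=1+\sup b(I)$, with suprema over intervals of duration at most 1 before the horizon. Both are finite. Equation (7) with $s=0$, Eq. (15) and Lemma 2 give $\|z^*(I)\|\le CR$. Since $v_j\le2$, we also have $M^q\le2+\|z\|\le CR$. It remains to bound $R$ independently of the horizon.

*Step 1: $R\le C\Lambda$.* Evaluate Eq. (7), with $s=0$, just after the last spike of $j$ in $I$. There $v_j\ge-w$, so

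$$n_j(I)\le CR+\mathrm e\,\zeta_j(I).$$

For $\delta<1$, let $S$ be the set of neurons with $n_j(I)>\Lambda/\delta$. It has at most $\delta N$ elements, and the neurons outside it contribute at most $\Lambda/\sqrt\delta$ to $\|n(I)\|$. On $S$ we use the last display with Eqs. (14) and (15). The field components of $y(I)$ are bounded by Eq. (3). Altogether,

$$R\le C\delta^{1/4}R+C\Lambda/\sqrt\delta .$$

A small fixed $\delta$ gives the claim.

*Step 2: $\Lambda\le C\Lambda'$, where $\Lambda'=1+RN^{-1/4}$.* Call a spike of population $q$ *ordinary* if it is emitted while $M^q\ge-RN^{1/4}$. Any other spike in $I$ comes from a neuron with $z^*_j(I)>RN^{1/4}$. Such neurons form a fraction at most $CN^{-1/2}$. By the Cauchy–Schwarz inequality, they contribute at most $CRN^{-1/4}$ to $\bar n^q(I)$.

Let $\hat f(t)=\int_0^t\mathrm e^{r-t}df(r)$, and define $\hat n^q$ from $\bar n^q$ in the same way. Then $\hat f\le C$, and Eq. (5) reads

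$$
M^e=O(1)+\sqrt N(\beta^e_e\hat f-\beta^e_i\hat n^i),\qquad
M^i=O(1)+\sqrt N(\beta^i_e\hat n^e-\beta^i_i\hat n^i).
$$

At an ordinary excitatory spike, the first identity gives $\hat n^i\le C\Lambda'$. The second, together with $M^i\le CR$, then gives $\hat n^e\le C\Lambda'$. Until the next ordinary excitatory spike, $\hat n^e$ gains at most $1/N+CRN^{-1/4}$. Hence $\hat n^e\le C\Lambda'$ at all instants.

At an ordinary inhibitory spike, the second identity now gives $\hat n^i\le C\Lambda'$, and this bound extends to all instants in the same way. Thus $\Lambda\le C\Lambda'$.

The two steps yield $R\le C+CRN^{-1/4}$, so $R\le C$ for large $N$. ∎

**Lemma 4.** *Suppose that $|I|\le\ell$ and that $M^e,M^i\ge-A$ on $I$, with $A\ge1$. Let $S$ be the set of neurons that fire in $I$. Then, with $C_\ell$ independent of $A$,*

$$
n_j(I)\le C_\ell\,(A+\xi^*_j(I)),\qquad
\|y(I)\|^2\le C_\ell A\,b(I),\qquad
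\|\xi^*(I)1_S\|^2\le C_\ell A\,b(I)^{3/2}.\tag{16}
$$

*Proof.* We have $z_j\le2+A$ at the start of $I$, and $z_j\ge-C$ just after a spike of $j$, by Lemma 3. Equation (7) then gives the first bound.

Write $b=b(I)$ and $y=y(I)$. Since $|S|\le bN$, Lemma 2 gives

$$\|\xi^*1_S\|\le Cb^{1/4}(\|y\|+\sqrt b).$$

Multiply the first bound by $n_j(I)$, sum over $j$, and use Eq. (3) for the field components. This yields

$$
\|y\|^2\le C_\ell Ab+C_\ell\,b^{1/4}\|y\|\,(\|y\|+\sqrt b).
$$

If $b$ is below a small constant depending on $\ell$, the last term can be absorbed, which proves the second bound. For larger $b$, that bound follows from Lemma 3. Inserting it in the estimate of $\|\xi^*1_S\|$ gives the third. ∎

**Lemma 5.** *$M^e,M^i\ge-C$ at all instants.*

*Proof.* Let $L$ be a large constant, and put $L^i=L$ and $L^e=(1+2\kappa)L$. In this proof, $c$ and $C$ do not depend on $L$. Suppose there is a first instant $t$ at which $M^q\le-2L^q$ for some $q$. Jumps of $M^e$ and $M^i$ are at most $w$, so $M^{q'}\ge-2L^{q'}-w$ up to $t$ for both populations.

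Define

$$
\mu(s)=-\mathrm e^{s-t}M^q(s),\qquad \lambda_k=L^q+\tfrac L2(1-2^{-k}),\quad k\ge0 .
$$

Let $s_k$ be the last instant before $t$ with $\mu\le\lambda_k$. Put $I_k=[s_k,t]$ and $b_k=b(I_k)$. These intervals are nested, and $\mu\ge\lambda_k-w$ on $I_k$. Also $|I_0|\le1$, because $\mu(0)=0$ and $\mu(s)<L^q$ for $s\le t-1$.

*Every $I_k$ contains many spikes.* If $q=i$, then $\mu$ increases by at least $L/2$ across $I_k$. If $q=e$, then $-\mathrm e^{s-t}D(s)$ increases by at least

$$L^e-L/2-\kappa(2L+C)\ge L/2-C .$$

By Eqs. (5) and (6) respectively, only spikes of population $q$ can produce this increase, apart from a bounded drift. Thus $\bar n^q(I_k)\ge cL/\sqrt N$.

Integrating Eq. (5) over $I_k$ shows that $f$, $\bar n^e$ and $\bar n^i$ are proportional to one another up to errors $CL/\sqrt N$. Consequently

$$
cL/\sqrt N\le b_k\le C\,\bar n^q(I_k).\tag{17}
$$

*The first interval has little activity.* A neuron of population $q$ that fires in $I_0$ has $z^*_j(I_0)\ge L$. By Lemma 3, such neurons form a fraction at most $C/L^2$. The Cauchy–Schwarz inequality and Eq. (17) give $b_0\le C/L$.

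*The activity decreases superlinearly.* Let $2^k\le N^{1/4}$, so that $h_k=\lambda_{k+1}-\lambda_k=L2^{-k-2}$ exceeds $4w$. Suppose neuron $j$ of population $q$ fires in $I_{k+1}$, and let $s$ be the instant just before its last spike there. Then

$$
z_j(s)\ge1+\mathrm e^{t-s}(\lambda_{k+1}-w),\qquad
\mathrm e^{s_k-s}z_j(s_k)\le1+w+\mathrm e^{t-s}\lambda_k .
$$

Equation (7) between $s_k$ and $s$ gives

$$
\xi^*_j(I_k)\ge\frac{h_k}2+\frac{n_j(I_{k+1})-1}{\mathrm e},
\qquad\text{hence}\qquad
\xi^*_j(I_k)^2\ge cL\,4^{-k}\,n_j(I_{k+1}).
$$

Sum over these neurons, and apply Lemma 4 on $I_k$ with $A=CL$. The factors $L$ cancel, and Eq. (17) yields

$$
b_{k+1}\le C_1\,4^k\,b_k^{3/2},
$$

with $C_1\ge1$ independent of $L$.

Choose $L$ so large that $b_0\le(16C_1)^{-2}$. By induction, $b_k\le16^{-k}b_0$ up to and including the first $k$ with $2^k>N^{1/4}$. For that $k$ we get $b_k\le1/N$, which contradicts Eq. (17) when $N$ is large. ∎

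*Proof of Theorem 1.* Lemmas 3 and 5 give $|M^q|\le C$ and $\|z\|\le C$, so $\|v\|\le C$. For $I=[s,t]$, Eq. (1) reads

$$Q(I)=v(t)-v(s)-\int_I(a-v)\,dr+\rho(I),$$

and $\|\rho(I)\|\le2\|n(I)\|\le C(1+|I|)$. This proves Eq. (8). Integrating Eq. (6) and the second of Eqs. (5) proves Eq. (9). The bounds on $\nu$ and $\dot\nu$ follow from Eqs. (2) and (3). ∎

From here on, Lemma 4 applies with a constant $A$, and $z_j\le C$ for every neuron at every instant.

### Ignition and Permanence

Assume $\theta_\circ<1$. Put $\theta_1=(1+\theta_\circ)/2$, and define $T_1$ by $1-\mathrm e^{-T_1/\tau_d}=\theta_1$. A spike preceded by a silence of duration $T_1$ has efficacy at least $\theta_1$.

Fix $0<\eta\le\mathrm e^{-T_1}/4$. Under the hypotheses of Theorem 2(b), require also $\eta\le\gamma/10$, where $\gamma=(1-\kappa)(a-1)>0$.

Call an excitatory spike *anomalous* if the same neuron fired less than $T_1$ earlier. Call an inhibitory spike anomalous if it is emitted while $M^i\le1-2\eta$.

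**Lemma 6.** *There are constants $T\ge T_1$ and $\epsilon_0>0$ with the following property. Let $t\ge T$, $I=[t,t+1]$ and $J=[t-T,t+1]$. If $b(J)\le\epsilon_0$, then $M^e\le1+2\eta$ on $I$, and $I$ contains at most $CNb(J)^{3/2}$ anomalous spikes.*

*Proof.* At time $t-T$ we have $z_j\le C$ and $\|z\|\le C$. Choose $T$ with $C\mathrm e^{-T}\le\eta$. For $s\in I$, Eq. (7) and Lemmas 2 and 4 give

$$
z_j(s)\le\eta-\int_{t-T}^s\mathrm e^{r-s}d\rho_j(r)+\xi^*_j(J),\qquad
\|z(s)\|\le\eta+C\sqrt{b(J)} .
$$

For small $\epsilon_0$, the second inequality implies $M^e\le1+\|z\|\le1+2\eta$.

Just before an anomalous excitatory spike, $z_j=1-M^e\ge-2\eta$ and the integral is at least $\mathrm e^{-T_1}\ge4\eta$. Just before an anomalous inhibitory spike, $z_j\ge2\eta$. In both cases $\xi^*_j(J)\ge\eta$. For such a neuron, the first bound in Eq. (16) gives $n_j(J)\le C\xi^*_j(J)^2$. The third bound in Eq. (16) completes the count. ∎

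*Proof of Theorem 2(a).* Keep the notation of Lemma 6, and write $F=\langle E\rangle$. For all $t,s\ge0$, Eq. (2) implies

$$
H(t+s)\ge\mathrm e^{-\alpha s}H(t),\qquad
F(t+s)\ge\mathrm e^{-\alpha s}\,[F(t)+\alpha s\langle P(t)\rangle].\tag{18}
$$

Hence $f(I)\ge cH(t)$ and $f(J)\le Cf(I)$. By Eq. (9),

$$b(J)\le Cf(I)+C/\sqrt N .$$

Conversely, $\bar m\le\bar n^e$ and Eqs. (9) and (10) give $H(s)\le H(t)+C\int_t^sH\,dr+C/\sqrt N$ for $s\in I$. Gronwall's inequality then yields $f(I)\le CH(t)+C/\sqrt N$.

There is therefore a constant $\epsilon_1>0$ such that Lemma 6 applies whenever $t\ge T$ and $H(t)\le\epsilon_1$. In that case

$$
\bar m(I)\ge\theta_1\bar n^e(I)-Cb(J)^{3/2}\ge\frac{\theta_1}{\theta_\circ}f(I)-Cf(I)^{3/2}-\frac C{\sqrt N}.
$$

Since $\theta_1>\theta_\circ$, we may decrease $\epsilon_1$ so that $\bar m(I)-f(I)\ge cf(I)-C/\sqrt N$. By Eq. (10), there are constants $c_2,C_2>0$ such that

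$$
H(t+1)\ge(1+c_2)H(t)\qquad\text{whenever }t\ge T\text{ and }\frac{C_2}{\sqrt N}\le H(t)\le\epsilon_1 .
$$

Take $C_0=\mathrm e^{\alpha T}C_2$, and follow $H$ at the times $t_0+T+k$, $k=0,1,\dots$. It starts at or above $C_2/\sqrt N$, and it grows geometrically while it is at most $\epsilon_1$. From above $\epsilon_1$ it cannot fall below $\mathrm e^{-\alpha}\epsilon_1$ in one step. Thus $H(t)\ge\mathrm e^{-2\alpha}\epsilon_1$ for all real $t\ge t_0+C\ln N$.

Finally, Eq. (18) gives $F(t+1/\alpha)\ge H(t)/\mathrm e$. After a further time $1/\alpha$, therefore,

$$
\nu\ge\mathrm e^{-1-2\alpha}\,\epsilon_1/\theta_\circ .\tag{19}
$$

This proves the claim. ∎

*Proof of Theorem 2(b).* Suppose $H<C_0/\sqrt N$ on $[0,T_2]$, where the constant $T_2$ will be chosen last. Every window $J\subset[0,T_2]$ as in Lemma 6 then has $b(J)\le C/\sqrt N$. On $[T,T_2]$, therefore, $M^e\le1+2\eta$ and there are at most $CT_2N^{1/4}$ anomalous spikes.

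Given $t\in[T,T_2]$, let $s$ be the last instant of $[T,t]$ with $M^i\ge1-2\eta$, or $s=T$ if there is none. All inhibitory spikes in $[s,t]$, except possibly one, are anomalous. By Eq. (5),

$$
M^i(t)\ge a+\mathrm e^{s-t}\,(M^i(s)-a)-CT_2N^{-1/4}.
$$

We have $a>1$ and $M^i(T)\ge-C$. Hence, for large $N$, $M^i\ge1-3\eta$ on $I'=[T_3,T_2]$, where the constant $T_3$ does not depend on $T_2$.

On $I'$ we thus have $(1-\kappa)a-D\ge\gamma-5\eta\ge\gamma/2$. Since $D$ is bounded, integrating Eq. (6) gives

$$
\sqrt N\,\beta^e_e\,[\theta_\circ\bar n^e(I')-f(I')]\ge\gamma|I'|/2-C .
$$

Moreover, $\bar m(I')\ge\theta_\circ\bar n^e(I')-CT_2N^{-3/4}$. Equation (10) yields

$$\sqrt N\,H(T_2)\ge c\,(T_2-T_3)-C-CT_2N^{-1/4}.$$

This exceeds $C_0$ if $T_2$, and then $N$, are large enough, which is a contradiction. ∎

### Weak Coupling and Slow Pulses

*Proof of Theorem 3(c).* The constants in Lemmas 2–6, and the number $\epsilon_1$, can be chosen independently of $\alpha,G\in(0,1]$, provided $N\ge N_0(\alpha,G)$. Indeed, only an upper bound on $\alpha$ was used to obtain them. The ratios of the $\beta^q_{q'}$ do not depend on $G$. Apart from improving Eq. (14), a small $G$ merely replaces the large factor $\sqrt N$ in Eqs. (5) and (6) by $G\sqrt N$. By Eqs. (2), (3) and (19), at late times

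$$c\le\nu\le C,\qquad|\dot\nu|\le C\alpha,$$

with constants independent of $\alpha$ and $G$.

Let $\Theta$ be the inverse function of $\tau_d\Phi$. It is increasing and concave, with $\Theta(0)=0$. Hence $\Psi(\nu)=\nu\,\Theta(1/\nu)$ is increasing.

Fix $\ell\ge1$. Below, $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\alpha,G\to0$, at fixed $\ell$. Let $I$ be a late interval of duration $\ell$, and let $\nu_I$ be the value of $\nu$ at its start. By Eq. (9), $\bar n^e(I)=\ell\nu_I+o(1)$. We claim that

$$
|\bar m(I)-\ell\,\Psi(\nu_I)|\le C+o(1),\tag{20}
$$

with $C$ independent of $\ell$. The upper bound on $\bar m(I)$ is Eq. (13) with $\theta=\Theta(1/\nu_I)$.

For the lower bound, call an excitatory neuron *tame* if $\zeta_j(I)\le\sqrt G$. Equation (15) and Lemmas 2 and 3 give $\|\zeta(I)\|\le C\ell G$. The other excitatory neurons therefore form a fraction $o(1)$, and by the Cauchy–Schwarz inequality they contribute $o(1)$ to $\bar n^e(I)$.

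Suppose a tame neuron $j$ fires at two times $s<t$ in $I$, and put $\delta=G^{1/4}$. Then every tame neuron $k$ fires in $[s-\delta,t]$. Otherwise, apply Eq. (7) to $v_k-v_j=z_k-z_j$, starting just after the last spike of $k$, when $v_k-v_j\ge-1$. Just before the spike of $j$ at $t$, this gives

$$
0\ge v_k-v_j\ge-\mathrm e^{s-\delta-t}+\mathrm e^{s-t}-2\sqrt G\ge\mathrm e^{-\ell}(1-\mathrm e^{-\delta})-2\sqrt G,
$$

which is false for small $G$. If $k$ has never fired, start from time 0 instead: the same inequality holds once $\mathrm e^{s-\delta}\ge B+1$.

Thus $\bar n^e([s-\delta,t])\ge1-o(1)$. By Eq. (9), all interspike intervals of tame neurons within $I$ are at least $T'=1/\nu_I-o(1)$. Their successive efficacies $x,x'$ obey

$$x'\ge1-[1-(1-u)x]\,\mathrm e^{-T'/\tau_d}.$$

The right side is increasing in $x$, has slope at most $1-u$, and has the fixed point $\Theta(T')$. Summing the geometric transient gives $m_j(I)\ge\Theta(T')\,n_j(I)-1/u$. Averaging over the tame neurons proves Eq. (20).

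Up to a decaying initial term, $\theta_\circ\nu(t)=\int_0^tp_\alpha(t-s)\,d\bar m(s)$. The kernel is a probability density of total variation at most $\alpha$. Replacing it by its average on successive windows of duration $\ell$ changes the integral by at most $C\alpha\ell$. Let $\nu_+$ and $\nu_-$ be the upper and lower limits of $\nu(t)$. By Eq. (20) and the monotonicity of $\Psi$,

$$
\theta_\circ\nu_+\le\Psi(\nu_+)+\frac C\ell+o(1),\qquad
\theta_\circ\nu_-\ge\Psi(\nu_-)-\frac C\ell-o(1).
$$

Dividing by $\nu_\pm\ge c$, we obtain

$$
\theta_\circ-\frac C\ell-o(1)\le\Theta(1/\nu_+)\le\Theta(1/\nu_-)\le\theta_\circ+\frac C\ell+o(1).
$$

Since $\Theta(T_\circ)=\theta_\circ$, the theorem follows by choosing $\ell$ large, then $\alpha$ and $G$ small, and finally $N$ large. ∎

### Gaussian Inputs

*Proof of Theorem 4.* Within a population, $Q_j(I)$ equals $(Xy(I))_j$ plus a term independent of $j$. Let $Y=(0,n^e(I),n^i(I))$. Since $c\le\nu\le C$ and $h\ge C/\sqrt N$, Eq. (9) gives $ch\le\bar n^q(I)\le Ch$. Spike counts are integers, so $\|n^q(I)\|^2\ge\bar n^q(I)$. Together with Lemma 4, this yields

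$$
ch\le\|n^q(I)\|^2\le Ch,\qquad \max_jn_j(I)\le C+C\sqrt N\,h^{3/4}.
$$

Hold $Y$ fixed and draw a new graph. For $j$ in population $q$, the variable $(XY)_j$ is a sum of independent centred terms, with total variance

$$
\sigma^2=G^2\sum_{q'}(g^q_{q'})^2\,(1-p^{q'})\,\|n^{q'}(I)\|^2\in[ch,Ch].
$$

Here $q'$ runs over the instantaneous projections onto $q$.

By the Berry–Esseen theorem [23], if independent centred terms are bounded by $\lambda$ and have total variance $\sigma^2$, the distribution function of their sum is within $C\lambda/\sigma$ of the Gaussian one. With $\lambda=w\max_jn_j(I)$, this error is at most $C[(Nh)^{-1/2}+h^{1/4}]\le Ch^{1/4}$.

Property (G2) holds for all $Y$ at once. It therefore transfers the estimate to the empirical distribution of the $(XY)_j$ in the actual graph.

The remaining part $X(y(I)-Y)$ has norm at most $Ch$, by (G1) and Eq. (3). It exceeds $h^{3/4}\le Ch^{1/4}\sigma$ in absolute value on a fraction at most $Ch^{1/2}$ of the neurons. Adding it changes the distance from the Gaussian by at most $Ch^{1/4}$. ∎
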